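\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\begin{document}

\title{Nonnegative partition functions have near-logarithmic updates for all word-size moduli exactly when the language is balanced and has a majority polymorphism.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper determines when a counting constraint satisfaction problem can be solved quickly under insertions and deletions of constraints. The language is any finite set of nonnegative integer-valued functions on a finite domain. If it is balanced and has a majority polymorphism, then the partition function modulo any $O(\log n)$-bit number can be maintained in $O(\log n(\log\log n)^2)$ expected amortized time. Otherwise, modulo each sufficiently large fixed prime, the time is $\Omega((\log n/\log\log n)^2)$ unconditionally, and $O(n^{1/2-\varepsilon})$ is impossible under the OMv conjecture. For languages with constants the same criterion governs approximate counting. Consequently, counting over a second order conservative language or a nonnegatively weighted digraph is either \#P-hard or has near-logarithmic update time.
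\end{abstract}

\section{Introduction}

The counting constraint satisfaction problem asks for the total weight $Z$ of all assignments, called the partition function. Its polynomial-time cases are known, both without weights \cite{bulatov,DR} and with nonnegative weights \cite{CCL}. They are the \emph{balanced} languages, and all of them have a Maltsev polymorphism \cite{BD}. Vodolazskiy \cite{vod} showed that a second order conservative language with a Maltsev polymorphism also has a majority polymorphism, and Kazda \cite{kazda} showed the same for digraphs. The motive in \cite{vod} is that a majority polymorphism permits faster algorithms.

We determine what a majority polymorphism gives for counting: among balanced languages, it is exactly what allows $Z$ to be updated in near-logarithmic time. Consider instances with $n$ variables and at most $n$ constraints over a fixed finite language with nonnegative integer weights. The number $Z$ may have $\Theta(n)$ bits, so we ask for a residue or an approximation.
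\begin{itemize}
\item For a balanced language with a majority polymorphism, $Z$ modulo any $O(\log n)$-bit number can be maintained in $O(\log n(\log\log n)^2)$ expected amortized time. For every other language and every sufficiently large fixed prime modulus this is impossible, without any complexity assumption. Under the OMv conjecture the gap is polynomial (Theorem \ref{main}).
\item If variables can be fixed to constants, the same criterion separates relative error $n^{-c}$ being easy from a factor of $2$ being hard (Theorem \ref{approx}).
\item For the languages of \cite{vod} the algorithm works with arbitrary unary weights from any commutative semiring (Theorem \ref{semiring}).
\end{itemize}
By \cite{vod,kazda}, the majority condition follows from balance for second order conservative languages and for weighted digraphs. For these there is nothing between near-logarithmic updates and \#P-hardness (Corollary \ref{gap}). We do not classify general languages with negative or complex weights.

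The closest earlier result is the static dichotomy of Cai, Chen and Lu \cite{CCL}. Their algorithm writes partial sums as products of unary functions, using division. We show that the factors can be kept in finite-dimensional families and computed \emph{without} division, as an arbitrary modulus requires. A majority polymorphism then lets us reduce the domain size by one in such a way that one update causes only a bounded number of updates of the reduced instance.

Dynamic counting was classified by Berkholz, Keppeler and Schweikardt \cite{BKS} in the opposite setting, where the query is fixed and the relations change. Logarithmic-time inference is known for tree-shaped networks \cite{DGKP}, whereas our instances have arbitrary shape. A recent fast static algorithm for Maltsev constraints is \cite{lagerkvist}. The combination of Maltsev and majority polymorphisms also characterizes constant-query testing of assignments \cite{CVY}. Our unconditional bound is obtained by a reduction from Ko's lower bound for set intersection \cite{ko}. We also adapt the interpolation and matrix-power arguments of \cite{DG,BG}, and the practice of simulating constants in modular counting, as in \cite{BK}.

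\section{Main definitions}

\begin{definition}
A language on a finite set $D$ is a finite set $\F$ of functions $f:D^r\to\{0,1,2,\dots\}$ of positive arities. It is second order if all arities are at most two. It is conservative if it contains all functions $D\to\{0,1\}$. It has constants if it contains the indicator of every element of $D$.
\end{definition}

\begin{definition}
An instance $I$ consists of variables and constraints $f(x_1,\dots,x_r)$ with $f\in\F$, where variables and constraints may repeat. The weight of an assignment is the product of the values of the constraints, and $Z(I)$ is the sum of all weights. Summing over only some of the variables gives a function of the others, called a gadget of $\F$.
\end{definition}

\begin{definition}
A nonnegative matrix has block rank one if every $2\times2$ submatrix with at least three nonzero entries is singular. A set of nonnegative functions is balanced if each of its gadgets has block rank one for every division of the arguments into row arguments and column arguments.
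\end{definition}

The support of such a matrix is \emph{rectangular}: it is a union of rectangles, called blocks, no two of which share a row or a column. On each block the matrix has rank one.

\begin{definition}
A polymorphism of $\F$ is an operator $D^k\to D$ that, applied coordinatewise, preserves the support of every $f\in\F$. An operator $p$ is Maltsev if $p(a,a,b)=p(b,a,a)=b$. An operator $m$ is a majority operator if $m(a,a,b)=m(a,b,a)=m(b,a,a)=a$.
\end{definition}

For example, equality together with the equivalence relation $\{0,1\}\mid\{2\}$ is balanced and has a majority polymorphism. The relation $x+y+z=0$ over $\Z_2$ has only the first property, and the matrix $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ has only the second.

\begin{definition}
A dynamic algorithm starts with $n$ variables and no constraints. An update inserts or deletes a constraint, and at most $n$ constraints are present at a time. An answer is given after each update. The update time is $t(n)$ if every sequence of $s$ updates, fixed in advance, takes expected time at most $(s+n)t(n)$.
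\end{definition}

Words have $\Theta(\log n)$ bits, and hidden constants may depend on the language. Our algorithms run on the word RAM and never err. Our lower bounds allow each answer to be wrong with probability $1/3$, and the unconditional ones count only memory accesses (the cell-probe model).

\begin{definition}
In the set intersection problem, sets $S_1,\dots,S_N\subseteq\{1,\dots,N\}$ are given in advance. A set $T$, initially empty, changes by single insertions and deletions. Query $i$ asks whether $S_i\cap T=\emptyset$.
\end{definition}

The \emph{OMv conjecture} \cite{HKNS} concerns multiplying a Boolean $N\times N$ matrix by $N$ vectors, each product being due before the next vector arrives. It says that no algorithm with error probability $1/3$ does this in time $O(N^{3-\varepsilon})$ with $\varepsilon>0$.

We use the following known results. Subalgebras are always nonempty.

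\begin{fact}\label{algebra}
A nonempty relation preserved by all polymorphisms of a set of relations on $D$ is definable from them by conjunction, existential quantification and equality \cite{geiger}. A subalgebra of a finite product of algebras with a common majority term is the conjunction of its unary and binary projections \cite{BP}.
\end{fact}

\begin{fact}\label{forest}
A spanning forest of a graph of size $O(n)$ can be maintained under edge updates, with at most two forest changes per update, in expected amortized time $O(\log n(\log\log n)^2)$ \cite{HHKP}, or deterministically in amortized time $O(\log^2n)$ \cite{HLT}. In a changing forest, Euler tour trees \cite{HK} answer connectivity queries and maintain the product of the items in each tree, for any associative commutative operation, with $O(\log n)$ steps and operations per change.
\end{fact}

Parallel edges are handled by subdividing them, and loops are ignored.

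\begin{fact}[Ko \cite{ko}]\label{kofact}
There is $\varepsilon_0>0$ with the following property. Consider a cell-probe algorithm for set intersection with $\Theta(\log N)$-bit words and error at most $\varepsilon_0$ on each query of each fixed sequence. For some sets $S_i$ and some sequence of insertions and queries, its expected cost per operation, excluding preprocessing, is $\Omega((\log N/\log\log N)^2)$.
\end{fact}

\begin{fact}[Cai, Chen and Lu \cite{CCL}]\label{static}
Computing $Z(I)$ takes polynomial time if $\F$ is balanced, and is \#P-hard otherwise.
\end{fact}

\section{The result}

\subsection{Weights of a balanced language}

In Lemmas \ref{closure}--\ref{systems} the language $\F$ is balanced. Let $\mathbf D$ be the algebra on $D$ whose operations are all polymorphisms of $\F$. Let $\C$ be the smallest set of nonnegative real functions that contains $\F$ and equality and is closed under two operations. The first is forming gadgets. The second is $f\mapsto\varphi\circ f$, where $\varphi$ is any endomorphism of the multiplicative group $\R_{>0}$, extended by $\varphi(0)=0$.

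\begin{lemma}\label{closure}
The set $\C$ is balanced and contains the indicator of every subalgebra of every $\mathbf D^k$. The language $\F$ has a Maltsev polymorphism.
\end{lemma}
\begin{proof}
It suffices to show that each step of the construction preserves balance. For adding a gadget this is clear.

Consider a gadget that uses equalities, and merge the variables that they identify. Take a $2\times2$ submatrix with at least three nonzero entries. Its rows and columns respect the identifications, and all agree on the merged variables that occur on both sides. So it is a submatrix of the merged gadget, with those variables placed on the row side. Hence it is singular.

Now let $f$ belong to a balanced set, and consider a gadget that also uses $\varphi\circ f$. Replacing $\varphi\circ f$ by $f^t$, for a positive integer $t$, gives a gadget of the old set with the same support. The determinant of a submatrix with at least three nonzero entries becomes $\sum_b c_bb^t$, where $b$ runs over distinct positive products of values of $f$. It vanishes for all $t$, so all $c_b$ are zero. The original determinant is $\sum_b c_b\varphi(b)=0$.

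The constant endomorphism $\varphi=1$ turns a function into the indicator of its support. By Fact \ref{algebra}, $\C$ therefore contains the indicators of all subalgebras of powers, and so these are rectangular. Put $\alpha=(a)_{(a,b)\in D^2}$ and $\beta=(b)_{(a,b)\in D^2}$. As $g$ runs over the ternary polymorphisms, the pairs
$$\bigl((g(a,a,b))_{a,b},\ (g(a,b,b))_{a,b}\bigr)$$
form a subalgebra. It contains $(\alpha,\alpha)$, $(\alpha,\beta)$ and $(\beta,\beta)$, hence also $(\beta,\alpha)$. The corresponding $g$ is Maltsev.
\end{proof}

\begin{definition}
A presentation of an algebra $A$ is a surjective homomorphism $\pi:S\to A$ from a subalgebra $S$ of some $\mathbf D^k$. Let $\V$ be the class of algebras that have one. Let $V(A)$ consist of the functions $w:A\to\R$ such that, for some presentation, the function $e^{w(\pi s)}$, extended by zero outside $S$, lies in $\C$. Let $V^+(A)$ consist of the members of $V(A)$ with nonnegative integer values.
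\end{definition}

The class $\V$ is closed under subalgebras, homomorphic images and finite products. For a surjection $h:A\to B$ write
$$h_{\rm sum}w(b)=\log\sum_{h(a)=b}e^{w(a)},\qquad h_{\min}w(b)=\min_{h(a)=b}w(a).$$

\begin{lemma}\label{spaces}
Let $A,B\in\V$.
\begin{enumerate}
\item If $h:B\to A$ is a homomorphism and $w\in V(A)$, then $w\circ h\in V(B)$.
\item $V(A)$ is a real vector space, closed under composition with every additive map $\R\to\R$.
\item If $h:A\to B$ is a surjective homomorphism and $w\in V(A)$, then $h_{\rm sum}w$ and $h_{\min}w$ lie in $V(B)$.
\item If $R$ is a subalgebra of $A\times B$ and $w\in V(R)$, then on each block of $R$ the function $w(a,b)$ is a function of $a$ plus a function of $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
The endomorphism $\varphi(x)=1/x$ allows us to divide by a member of $\C$ on its support. Let $\pi:S\to A$ be a presentation that witnesses $w\in V(A)$, and let $\pi':S'\to B$ be any presentation.

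1. The relation $\pi s=h\pi's'$ is a subalgebra of a power of $\mathbf D$, so its indicator $Q$ lies in $\C$. On $S'$ we have
$$e^{w(h\pi's')}=\sum_sQ(s,s')e^{w(\pi s)}\Big/\sum_sQ(s,s').$$
Taking $h$ to be the identity shows that every presentation of $A$ is a witness.

2. Sums correspond to products in $\C$, and additive maps correspond to the endomorphisms $\varphi$. Multiplication by a real number is an additive map.

3. Let $Q$ now be the indicator of $h\pi s=\pi's'$. The size $\nu(s)$ of the fibre of $\pi$ through $s$ is a function in $\C$. The sum $\sum_sQ(s,s')e^{w(\pi s)}/\nu(s)$ shows that $h_{\rm sum}w\in V(B)$. The function $h_{\min}w$ is the limit of $-t^{-1}h_{\rm sum}(-tw)$ as $t\to\infty$, and a subspace of $\R^B$ is closed.

4. Present $R$ by $\{(s,s'):(\pi s,\pi's')\in R\}$ and use the balance of $\C$.
\end{proof}

The next lemma refines the vector representation of \cite{CCL}: the factors stay in the same family of spaces, and nonnegative integer values can be kept.

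\begin{lemma}\label{factor}
Let $R$ be a subalgebra of $A_1\times\dots\times A_r$ that projects onto each $A_i\in\V$. Every $w\in V(R)$ has the form $\sum_iw_i(a_i)$ with $w_i\in V(A_i)$. If $w\in V^+(R)$, one can choose $w_i\in V^+(A_i)$.
\end{lemma}
\begin{proof}
Use induction on $r$, the case $r=1$ being trivial. Let $R'$ be the projection to the first $r-1$ coordinates. Since there is a Maltsev operation, $R\subseteq R'\times A_r$ is rectangular, and its blocks form a common homomorphic image $C$ of $R'$ and $A_r$. Write $[b]\in C$ for the block of $b\in A_r$.

Let $w_{R'}$, $w_{A_r}$, $w_C$ be the images of $w$ under the three maps from $R$, all taken as sums or all taken as minima. In both cases Lemma \ref{spaces}(4) gives
\begin{equation}\label{split}
w(a,b)=w_{R'}(a)+\bigl(w_{A_r}(b)-w_C([b])\bigr).
\end{equation}
By Lemma \ref{spaces}, the two summands lie in $V(R')$ and $V(A_r)$. If $w\in V^+(R)$ and minima are used, both have nonnegative integer values. Apply induction to $w_{R'}$.
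\end{proof}

\begin{definition}\label{system}
Let $K$ be a commutative semiring, and consider a class of finite algebras closed under subalgebras and homomorphic images. A weight system assigns to each algebra $A$ in the class a set $W(A)$ of functions $A\to K$, containing the constant $1$. Each function is stored as $O(1)$ elements of $K$. Each of the following must be possible within the system in $O(1)$ arithmetic operations:
\begin{itemize}
\item evaluating a weight, multiplying two weights, and composing a weight with a homomorphism;
\item splitting: given $w\in W(A)$ and surjective homomorphisms $\tau_i:A\to A_i$, $i=1,\dots,r$, $r\ge1$, finding $w_i\in W(A_i)$ such that
$$\sum_{a:\ \tau_1a=b_1,\dots,\tau_ra=b_r}w(a)=\prod_iw_i(b_i)$$
whenever the sum has at least one term.
\end{itemize}
\end{definition}

The constants may depend on the algebras and maps. Only finitely many of these will occur for a fixed language.

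\begin{lemma}\label{systems}
The class $\V$ has a weight system over any commutative ring $K$ that uses only $+,-,\times$. It also has one over $\R_{\ge0}$ that uses only $+,\times,/$ on positive numbers. In both systems every nonzero $f\in\F$ is a weight on its support.
\end{lemma}
\begin{proof}
For the second system take the functions $e^w$ with $w\in V(A)$, stored as tables. To split, sum along $(\tau_1,\dots,\tau_r)$ and repeatedly apply the exponential of \eqref{split}, in the version with sums.

For the first system, let $W(A)$ consist of the finite products of functions
$$a\mapsto u^{k(a)},\qquad u\in K,\quad k\in V^+(A),$$
where $u^0=1$. If $k\le k'$ pointwise and both lie in $V^+(A)$, then so does $k'-k$. Thus the monoid $V^+(A)$ is generated by its minimal nonzero elements, and by Dickson's lemma there are finitely many of them, say $k_1,\dots,k_s$. We store the weight $\prod_ju_j^{k_j}$ as $(u_1,\dots,u_s)$. Evaluation, products and, by Lemma \ref{spaces}(1), composition with homomorphisms need only multiplications.

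Let $h:A\to B$ be a surjective homomorphism. For $b\in B$ consider the polynomial
$$F_b=\sum_{h(a)=b}\ \prod_jU_j^{k_j(a)}\in\Z[U_1,\dots,U_s].$$
Choose algebraically independent positive reals $\xi=(\xi_1,\dots,\xi_s)$. Since $F_b(\xi)>0$, we can write
$$F_b=\prod_gg^{e_g(b)},$$
where $g$ runs over finitely many distinct irreducible elements of $\Z[U_1,\dots,U_s]$ with $g(\xi)>0$. These may include prime numbers.

The function $\sum_jk_j\log\xi_j$ lies in $V(A)$. By Lemma \ref{spaces}(3), the function
$$b\mapsto\log F_b(\xi)=\sum_ge_g(b)\log g(\xi)$$
lies in $V(B)$. By unique factorization and the choice of $\xi$, the numbers $\log g(\xi)$ are linearly independent over $\mathbb Q$. So an additive map can send any one of them to $1$ and the others to $0$. Lemma \ref{spaces}(2) gives $e_g\in V^+(B)$ for every $g$.

Now substitute $u=(u_1,\dots,u_s)\in K^s$ into the factorization. The sum of our weight along $h$ is $\prod_gg(u)^{e_g}$, which lies in $W(B)$. To split, take $h=(\tau_1,\dots,\tau_r)$, let $B$ be its image, and decompose each $e_g$ by Lemma \ref{factor}. All exponents are nonnegative integers, so no division occurs.

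Finally, if $R$ is the support of $f\in\F$, then $\log f\in V(R)$. Logarithms of primes are linearly independent over $\mathbb Q$, so the exponent of each prime in $f$ lies in $V^+(R)$. Hence $f\in W(R)$.
\end{proof}

For a conservative Maltsev operator no restriction on the weights is needed. The nesting of congruence classes used here is known; see \cite{BM,BoM}.

\begin{lemma}\label{conservative}
Consider a class of finite algebras, closed under subalgebras and homomorphic images, with a Maltsev operation $p$ such that $p(a,b,c)\in\{a,b,c\}$. Over any commutative semiring $K$, the sets $W(A)=K^A$ form a weight system that uses only $+$ and $\times$.
\end{lemma}
\begin{proof}
Only splitting needs an argument. Let $B$ and $C$ be the fibres of $\tau_i$ and $\tau_j$ through an element $a$. Suppose that $b\in B\setminus C$ and $c\in C\setminus B$. Then $p(b,a,c)$ has the same $\tau_i$-image as $c$ and the same $\tau_j$-image as $b$. So it lies outside $B\cup C$, which is impossible.

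Thus the fibres through $a$ form a chain, and every fibre $E$ of $(\tau_1,\dots,\tau_r)$ equals $\tau_i^{-1}(b)$ for some $i$ and $b$. Choose one such pair for each $E$ and put $w_i(b)=\sum_{a\in E}w(a)$. Set all remaining values of the $w_i$ to $1$.
\end{proof}

\subsection{The algorithm}

Fix a finite algebra with Maltsev and majority operations, and a weight system on the homomorphic images of its subalgebras. All domains below are such images.

\begin{definition}
A network $J$ of order $d$ has variables $x$ with domains $A_x$ of size at most $d$, and two kinds of constraints. A unary constraint on $x$ is a weight on a subalgebra of $A_x$, extended by zero. A binary constraint on $x,y$, possibly with $x=y$, is the indicator of a subalgebra of $A_x\times A_y$.

A binary constraint is rigid if it is the graph of an isomorphism $A_x\to A_y$. A cluster is a connected component of the graph of rigid constraints. It is idle if no other constraint involves its variables. The value $Z(J)$ is the partition function after all idle clusters are removed.
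\end{definition}

A \emph{view} of a domain $A$ is a quotient map $\tau:B\to B/\theta$, where $B$ is a subalgebra of $A$, $\theta$ is a congruence of $B$, and $|B/\theta|<d$. By rectangularity, every binary constraint says that two quotient maps are defined at the values of $x$ and $y$, and that the results correspond under an isomorphism. If these quotients have $d$ elements, the constraint is rigid. So a nonrigid constraint has the form
\begin{equation}\label{nonrigid}
\psi(\tau(x))=\sigma(y),
\end{equation}
where $\tau,\sigma$ are views and $\psi$ is an isomorphism. We say that it \emph{uses} $\tau$ at $x$ and $\sigma$ at $y$. An isomorphism $\rho$ between domains carries a view $\tau$ to a view $\rho\tau$, and induces an isomorphism between their ranges.

Choose a spanning tree and a root $r$ in each cluster. Let $\pi_x:A_r\to A_x$ be the composition of the isomorphisms along the tree. For each root we define the following data.
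\begin{itemize}
\item $U_r$ is the set of views $\tau$ of $A_r$ such that $\pi_x\tau$ is used at some $x$ in the cluster.
\item $L_r$ is the set of those $a\in A_r$ at which all views in $U_r$ are defined, and for which the assignment $x\mapsto\pi_x(a)$ satisfies the rigid constraints of the cluster and lies in the subalgebras of its unary constraints. It is empty or a subalgebra.
\item $w_r$ is the weight on $L_r$ given by the product of the unary constraints under this assignment.
\item $R_r=\{(\tau(a))_{\tau\in U_r}:a\in L_r\}$.
\end{itemize}
For a cluster that is not idle, put $c_r=0$ if $L_r=\emptyset$, and $c_r=\sum_{a\in L_r}w_r(a)$ if $U_r=\emptyset$. In all other cases put $c_r=1$.

\begin{definition}
The reduced network $J'$ has a variable $(x,\tau)$ for every variable $x$ of $J$ and every view $\tau$ of $A_x$. Its domain is the range of $\tau$. The constraints are:
\begin{enumerate}
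\item[(a)] for each nonrigid constraint \eqref{nonrigid}, the isomorphism $\psi$ between $(x,\tau)$ and $(y,\sigma)$;
\item[(b)] for each tree edge $\rho:A_x\to A_y$ and each view $\tau$ of $A_x$, the induced isomorphism between $(x,\tau)$ and $(y,\rho\tau)$;
\item[(c)] for each root with $L_r\ne\emptyset$ and $U_r\ne\emptyset$, constraints on the variables $(r,\tau)$, $\tau\in U_r$: the binary projections of $R_r$, and the unary weights obtained by splitting $w_r$ along the maps $\tau:L_r\to\tau(L_r)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{reduction}
The network $J'$ has order $d-1$, and $Z(J)=Z(J')\prod_rc_r$.
\end{lemma}
\begin{proof}
The range of a view has fewer than $d$ elements. If a cluster that is not idle has $L_r=\emptyset$, both sides vanish. Assume that there is no such cluster.

The sum $Z(J)$ may be restricted to assignments obtained by choosing $a\in L_r$ in each cluster that is not idle. A cluster of this kind with $U_r=\emptyset$ contributes the independent factor $c_r$. For the others, the nonrigid constraints depend only on $b=(\tau(a))_{\tau\in U_r}$. The sum of $w_r(a)$ for a given $b$ is the product of the split weights if $b\in R_r$, and zero otherwise. There is a majority operation, so by Fact \ref{algebra} this sum is exactly the product of the constraints (c) at $b$.

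The constraints (b) form a forest of isomorphisms. They extend $b$ in exactly one way to the variables $(x,\pi_x\tau)$ with $\tau\in U_r$, and each receives the value of the view $\pi_x\tau$ at $\pi_x(a)$. The constraints (a) then express the nonrigid constraints of $J$. None of these variables is in an idle cluster, because $(r,\tau)$ carries a unary constraint. All other variables of $J'$ occur only in constraints (b), and form idle clusters.
\end{proof}

\begin{lemma}\label{dynamic}
The value of a network of size $O(n)$ can be maintained with update time $O(\log n(\log\log n)^2)$, or deterministically $O(\log^2n)$, and with $O(\log n)$ arithmetic operations per update.
\end{lemma}
\begin{proof}
We maintain $J'$ and the product of the $c_r$ with three structures.

The first is a spanning forest of the rigid constraints, given by Fact \ref{forest}. The root of a tree is its least variable.

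The second is a spanning forest of the graph on the pairs $(x,a)$, $a\in A_x$, in which each rigid constraint $\rho:A_x\to A_y$ joins $(x,a)$ to $(y,\rho a)$. The assignment $x\mapsto\pi_x(a)$ satisfies all rigid constraints of its cluster if and only if $(r,a)$ is connected to no $(r,a')$ with $a'\ne a$. This takes $O(1)$ connectivity queries.

For the third, fix a standard copy of each isomorphism type of domain. Take the vertices $(x,\phi)$, where $\phi$ is an isomorphism from the standard copy to $A_x$. Each edge $\rho:A_x\to A_y$ of the first forest joins $(x,\phi)$ to $(y,\rho\phi)$. The tree through $(r,\phi)$ then consists of the vertices $(x,\pi_x\phi)$. For each unary constraint on $x$ and each use of a view at $x$, attach a leaf to every $(x,\phi)$. The leaf holds that constraint or view, transported by $\phi$ to the standard copy. Euler tour trees maintain, for each tree, the intersection of the subalgebras, the product of the weights on it, the set of views, and whether any such leaf exists.

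Hence $U_r$, $L_r$, $w_r$ and $c_r$ can be found in $O(\log n)$ steps for any root. An update of $J$ changes $O(1)$ edges and leaves in these structures. It affects at most two old and two new clusters. We delete the constraints (c) of the old ones and insert those of the new ones. Only $O(1)$ constraints (a) and (b) change. The numbers $c_r$ are kept at the leaves of a balanced product tree.

So $J'$ has size $O(n)$ and receives $O(1)$ updates for each update of $J$. Repeat the construction for $J'$. After $d$ repetitions the network has no variables and has value $1$, and Lemma \ref{reduction} gives $Z(J)$. Each spanning forest uses its own random bits, and the updates that it receives do not depend on them. Therefore the bounds of Fact \ref{forest} apply to each of the $O(1)$ forests.
\end{proof}

\subsection{The lower bounds}

\begin{definition}
A dynamic problem simulates set intersection if, for every fixed $\varepsilon>0$, set intersection can be solved with error $\varepsilon$ per query by $O(1)$ copies of any algorithm for the problem, with $n=O(N^2)$. The simulation may spend $O(N^2)$ updates and steps at the start, and $O(1)$ per operation. Its updates must not depend on the answers.
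\end{definition}

\begin{lemma}\label{transfer}
If a problem simulates set intersection, then its update time is $\Omega((\log n/\log\log n)^2)$. Under the OMv conjecture it is not $O(n^{1/2-\varepsilon})$ for any $\varepsilon>0$.
\end{lemma}
\begin{proof}
Let $t\ge1$ be the update time and take $N=\Theta(\sqrt n)$. We obtain an algorithm for set intersection that performs $s$ operations at expected cost at most $ct(s+N^2)$, for a constant $c$.

Fix the sets $S_i$. For a sequence $\omega$ of operations that ends with $T=\emptyset$, consider its expected cost minus $ct|\omega|$. This quantity is bounded above. Choose $\omega$ within $1$ of the supremum, and run it as part of the preprocessing. Any further $s$ insertions and queries can be followed by at most $s$ deletions that empty $T$. So their expected cost is at most $2cts+1$, and Fact \ref{kofact} gives the first claim.

For the second, let the $S_i$ be the rows of the matrix. Each vector is handled by at most $N$ changes of $T$ and $N$ queries. With $O(\log N)$ independent copies, all answers are correct with probability at least $2/3$. The total expected time is $O(N^2t\log N)$, which is $O(N^{3-2\varepsilon}\log N)$ if $t=O(n^{1/2-\varepsilon})$.
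\end{proof}

From now on we treat a tuple of $k$ variables as one variable with values in $X=D^k$.

\begin{lemma}\label{ternary}
Let $\F$ be balanced and have no majority polymorphism. Then for some $X=D^k$ there are gadgets whose supports are a relation $\mu\subseteq X^3$ and an equivalence relation on a subset of $X$, such that $\mu$ is a union of products of classes.

Moreover, there is a set $\mathcal Q$ of classes with the following properties. For $s,y\in\mathcal Q$, exactly one class $s*y$ satisfies $s\times y\times(s*y)\subseteq\mu$. It belongs to $\mathcal Q$, and $(s*y)*y=s$. Some distinct $\bar\alpha,\bar\beta\in\mathcal Q$ satisfy $(\bar\alpha*\bar\beta)*\bar\alpha=\bar\beta$.
\end{lemma}
\begin{proof}
Take the instance with variable set $D^3$ that has the constraint $f((a_1,b_1,c_1),\dots,(a_r,b_r,c_r))$ for every $f\in\F$ and all $a,b,c$ in its support. Its assignments of positive weight are the ternary polymorphisms.

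To make a \emph{copy} $v'$ of a variable $v$, take each occurrence of $v$ in one of these constraints, and add a duplicate of the constraint with that one occurrence replaced by $v'$. The copy can always take the value of $v$. Conversely, in an assignment of positive weight, the values of $v$ and $v'$ complete the same tuple at that position of $f$. By rectangularity, they are interchangeable at that position in all tuples of the support. So giving any variables the values of their copies again produces a polymorphism.

For $(a,b)\in D^2$ let $x_{ab},y_{ab},z_{ab}$ be separate copies of $(b,a,a)$, $(a,b,a)$, $(a,a,b)$. Sum out the original variables to get a gadget $G_0(x,y,z)$ with support $\mu$. This relation is symmetric in its three arguments. With $\alpha,\beta$ as in Lemma \ref{closure}, the projections give
$$(\beta,\alpha,\alpha),\ (\alpha,\beta,\alpha),\ (\alpha,\alpha,\beta)\in\mu.$$
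The triple $(\alpha,\alpha,\alpha)$ is not in $\mu$, since it would give a majority polymorphism.

By rectangularity and symmetry, the support of $\sum_{y,z}G_0(x,y,z)G_0(x',y,z)$ is an equivalence relation on the projection of $\mu$, and $\mu$ is a union of products of its classes. Any two coordinates of a triple in $\mu$ determine the class of the third. The classes $\bar\alpha,\bar\beta$ of $\alpha,\beta$ are distinct.

Let $\Phi$ be the closure of $\{\alpha,\beta\}$ under a Maltsev polymorphism $p$. The projection of $\mu\cap\Phi^3$ to the first two coordinates is closed under $p$. It contains $(\beta,\alpha)$, $(\alpha,\alpha)$, $(\alpha,\beta)$, and hence $(\beta,\beta)$. Since $p(a,a,a)=a$, it contains $\Phi\times\{\alpha,\beta\}$, and then $\Phi^2$. Let $\mathcal Q$ consist of the classes that meet $\Phi$. The two identities follow from symmetry and the displayed triples.
\end{proof}

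The language need not express equality or constants. The next two lemmas provide substitutes modulo a prime $P$.

\begin{definition}
Gadgets $E$ on $X^2$ and $G$ on $X^r$ form a class pair modulo $P$ if the following holds modulo $P$. The function $E$ is the indicator of an equivalence relation on a set $X_0\subseteq X$. The function $G$ vanishes outside $X_0^r$ and depends only on the classes of its arguments.
\end{definition}

For large $P$, the $(P-1)$-th powers of the two gadgets of Lemma \ref{ternary} form a class pair, in which $G$ is the indicator of $\mu$.

\begin{lemma}\label{binary}
Let $\F$ be unbalanced. There is $X=D^k$ such that for every sufficiently large prime $P$ there are a class pair $E,G$, with $G$ binary and symmetric, and elements $a,b\in X_0$ for which $G(a,a)$, $G(a,b)$ and $G(a,a)G(b,b)-G(a,b)^2$ are nonzero modulo $P$.
\end{lemma}
\begin{proof}
Take a gadget matrix that does not have block rank one, with rows $v_x$, $x\in X$. Two rows $v_a,v_b$ are neither proportional nor orthogonal. Let $X_0$ index the nonzero rows, and call two indices equivalent if their rows are proportional.

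For every positive integer $h$, the matrix $H(x,y)=\langle v_x,v_y\rangle^h$ is a gadget. Let $C$ be its restriction to a set of class representatives. After scaling to unit diagonal, $C$ tends to the identity as $h$ grows. Fix $h$ for which $C$ is nonsingular. Then $H=U^{\mathsf T}CU$, where $U$ has one row for each class, with positive rational entries on that class and zeros elsewhere. The matrix $\Delta=UU^{\mathsf T}$ is diagonal and nonsingular.

For large $P$, these matrices can be reduced modulo $P$, the matrices $C$ and $\Delta$ remain invertible, and the nonzero entries of $U$ remain nonzero. Let $e$ be the order of $C\Delta$ in the finite group of invertible matrices modulo $P$. The matrix power $H^e$ is a gadget, and
$$H^e=U^{\mathsf T}(C\Delta)^e\Delta^{-1}U\equiv U^{\mathsf T}\Delta^{-1}U\pmod P.$$
An entry of the last matrix is nonzero exactly when its indices are equivalent. Let $E$ be the entrywise $(P-1)$-th power of $H^e$.

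Put $G(x,y)=\sum_{x',y'}E(x,x')\langle v_{x'},v_{y'}\rangle E(y',y)$. On $X_0^2$ it is congruent to $\langle\bar v_x,\bar v_y\rangle$, where $\bar v_x$ is the sum of the rows in the class of $x$. By the strict Cauchy--Schwarz inequality and the choice of $a,b$, the three required quantities are residues of positive integers that do not depend on $P$.
\end{proof}

\begin{lemma}\label{pins}
Let $E,G$ be a class pair modulo a prime $P>|X|^{|X|}$. Consider instances with variables ranging over $X_0$, constraints $G$, and pins that restrict a variable to a given class. Their partition function modulo $P$ can be maintained with $O(1)$ updates, per change, of an instance over $\F$ of proportional size.
\end{lemma}
\begin{proof}
Let $c_1,\dots,c_m$ represent the classes. Add variables $z_1,\dots,z_m$. Put $E(x,x)$ on every variable, and replace a pin of $x$ to the class of $c_j$ by $E(x,z_j)$. Let $Z_z$ be the partition function with $z=(z_1,\dots,z_m)$ fixed. We need $Z_c$.

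Let $g(z)$ run over the finitely many gadgets
$$E(z_i,z_j),\qquad\sum_xE(z_i,x),\qquad G(z_{i_1},\dots,z_{i_r}),$$
and put $\chi(z)=\prod_g\bigl(1-(g(z)-g(c))^{P-1}\bigr)$. Modulo $P$, this is $1$ if $c_j\mapsto z_j$ defines a permutation of the classes that preserves their sizes and $G$. Otherwise it is $0$. In the first case $Z_z\equiv Z_c$. The number $\nu$ of such $z$ satisfies $1\le\nu<P$. Therefore
$$Z_c\equiv\nu^{-1}\sum_z\chi(z)Z_z\pmod P.$$
Expand $\chi$ as a polynomial in the gadgets $g$. It has $O(1)$ monomials. The sum for each monomial is obtained by inserting $O(1)$ constraints, reading the answer, and deleting them. Variables not currently in use contribute a known power of $|D|$, which is invertible modulo $P$.
\end{proof}

\begin{lemma}\label{simulation}
Suppose that $\F$ is unbalanced or has no majority polymorphism. Then these problems simulate set intersection:
\begin{enumerate}
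\item maintaining $Z$ modulo $P$, for each sufficiently large fixed prime $P$;
\item maintaining a number between $Z/2$ and $2Z$, if $\F$ has constants.
\end{enumerate}
\end{lemma}
\begin{proof}
Majority votes or medians over $O(1)$ copies make each answer correct with any desired constant probability below $1$. In the first problem we use a class pair, and pin variables to classes by Lemma \ref{pins}. In the second we pin them to values.

At the start, form $S_i'$ by keeping each element of $S_i$ independently with probability $1/2$. We construct a test whose outcome depends only on $j=|S_i'\cap T|$. It will pass for $j=0$, and never pass for two consecutive values of $j$. If $S_i\cap T\ne\emptyset$, fix the random choices for all but one element of this intersection. At least one of the two remaining outcomes fails the test. So a constant number of independent copies detects the intersection with the required probability.

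\emph{Suppose that $\F$ is unbalanced.} We have a gadget $G$, rows $a,b$ and columns $a',b'$ such that $G(a,a')$, $G(a,b')$, $G(b,a')$ are nonzero and
$$\lambda=\frac{G(a,a')G(b,b')}{G(a,b')G(b,a')}\ne1.$$
In the first problem this holds modulo $P$ by Lemma \ref{binary}, with $a'=a$ and $b'=b$. In the second it holds by the definition of balance, and we replace $G$ by a power so that $\lambda\notin[1/100,100]$.

Take variables $x_i$ and $y_u$, with a constraint $G(x_i,y_u)$ for each $u\in S_i'$. Pin every $x_i$ to $a$. Pin $y_u$ to $b'$ if $u\in T$, and to $a'$ otherwise. The partition function is nonzero. For query $i$, temporarily move the pin of $x_i$ to $b$. This multiplies the partition function by $\kappa_i\lambda^j$, where $\kappa_i\ne0$ does not depend on $T$ and is computed at the start. The test passes if $\lambda^j=1$. In the second problem the two estimates give the ratio within a factor of $4$, and it is enough to know $\kappa_i$ within a factor of $2$.

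\emph{Suppose that $\F$ is balanced.} Use Lemma \ref{ternary}, and let $G$ be the gadget with support $\mu$. Pin $y_u$ to $\beta$ if $u\in T$, and to $\alpha$ otherwise. Pin one more variable $o$ to $\alpha$. For each set $S_i'=\{u_1,\dots,u_k\}$ take new variables $s_0,\dots,s_k,t_1,\dots,t_k$, pin $s_0$ to $\alpha$, and add
$$G(s_{l-1},y_{u_l},t_l),\qquad G(t_l,o,s_l),\qquad l=1,\dots,k.$$
Exactly one choice of classes satisfies these constraints. Hence the partition function is positive in the second problem. In the first it is a product of class sizes, and so is nonzero modulo $P$.

A step with $u_l\notin T$ leaves the class of $s$ unchanged. A step with $u_l\in T$ applies the permutation $\gamma(s)=(s*\bar\beta)*\bar\alpha$ of $\mathcal Q$. Thus $s_k$ lies in the class $\gamma^j(\bar\alpha)$. For query $i$, temporarily pin $s_k$ to $\alpha$. The test passes if the partition function stays nonzero, that is, if $\gamma^j(\bar\alpha)=\bar\alpha$. Since $\gamma(\bar\alpha)\ne\bar\alpha$, this cannot hold for two consecutive $j$.

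Both constructions have size $O(N^2)$. A change of $T$ or a query changes $O(1)$ pins.
\end{proof}

\subsection{The theorems}

\begin{theorem}\label{main}
Let $\F$ be a finite language with nonnegative integer weights on a finite domain.
\begin{enumerate}
\item If $\F$ is balanced and has a majority polymorphism, then $Z$ modulo any $O(\log n)$-bit positive integer $M$, given at the start, can be maintained with update time $O(\log n(\log\log n)^2)$, or deterministically $O(\log^2n)$.
\item Otherwise, for each sufficiently large fixed prime $P$, maintaining $Z$ modulo $P$ requires update time $\Omega((\log n/\log\log n)^2)$. Under the OMv conjecture, update time $O(n^{1/2-\varepsilon})$ is impossible for every $\varepsilon>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first case, $\mathbf D$ has a majority operation and, by Lemma \ref{closure}, a Maltsev operation. Take the weight system of Lemma \ref{systems} over $\Z/M\Z$. Constraints with an identically zero function are merely counted, since $Z=0$ while one is present.

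Split every other function along the coordinate projections of its support. By Fact \ref{algebra}, it equals the product of the resulting unary weights and the indicators of the binary projections of its support. Give every variable the unary weight $1$ as well, so that no cluster is idle. We obtain a network of size $O(n)$ with value $Z$ modulo $M$, and each update of the instance makes $O(1)$ updates of the network. Lemma \ref{dynamic} applies.

The second case follows from Lemmas \ref{simulation} and \ref{transfer}.
\end{proof}

\begin{theorem}\label{approx}
Let $\F$ be as in Theorem \ref{main}. If $\F$ is balanced and has a majority polymorphism, then for every fixed $c>0$ a floating-point approximation of $Z$ with relative error $n^{-c}$ can be maintained within the bounds of Theorem \ref{main}(1). Otherwise, provided that $\F$ has constants, the lower bounds of Theorem \ref{main}(2) hold for maintaining $Z$ within a factor of $2$.
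\end{theorem}
\begin{proof}
Run the same algorithm with the second weight system of Lemma \ref{systems}. Its control flow does not depend on the values of the weights, and $Z=0$ is detected exactly. When $Z>0$, the answer is the value of a formula in $+,\times,/$ over positive numbers.

Each number produced by a cluster is a formula of bounded size in the entries of $w_r$. Each such entry is a product of one entry from each unary constraint currently in the cluster. So the total size of the formulas grows by a constant factor, plus $O(n)$, at each of the $|D|$ levels. The final formula has size $O(n)$. It has no subtraction, so rounding with relative error $\delta$ gives total relative error $O(n\delta)$ when $n\delta$ is small. Mantissas and exponents of $O(\log n)$ bits therefore suffice.

The lower bounds follow from Lemmas \ref{simulation} and \ref{transfer}.
\end{proof}

\begin{theorem}\label{semiring}
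Let $\Gamma$ be a second order conservative language of $\{0,1\}$-valued functions with a Maltsev polymorphism, and let $K$ be any commutative semiring. Allow constraints from $\Gamma$ together with arbitrary unary weights $D\to K$. Then the partition function over $K$ can be maintained within the bounds of Theorem \ref{main}(1), with $O(\log n)$ additions and multiplications in $K$ per update.
\end{theorem}
\begin{proof}
The Maltsev polymorphism $p$ preserves all subsets of $D$, so it always returns one of its arguments. By \cite{vod}, the operator that returns $c$ if $p(a,b,c)=a$, and $a$ otherwise, is a majority polymorphism of $\Gamma$. Take the algebra on $D$ with these two operations. On homomorphic images of its subalgebras $p$ still returns one of its arguments, so Lemma \ref{conservative} gives a weight system. Treat zero functions and idle clusters as in Theorem \ref{main}, and apply Lemma \ref{dynamic}.
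\end{proof}

For example, the semiring $(\min,+)$ gives the least cost of a solution under changing constraints and unary costs.

\begin{corollary}\label{gap}
Let $\F$ have nonnegative integer weights, and be either a second order conservative language or a single binary function. Then computing $Z$ is \#P-hard, or else both its residues and its approximations can be maintained as in Theorems \ref{main} and \ref{approx}, with update time $O(\log n(\log\log n)^2)$.
\end{corollary}
\begin{proof}
If $\F$ is unbalanced, use Fact \ref{static}. Otherwise it has a Maltsev polymorphism by Lemma \ref{closure}. Its supports form a second order conservative language or a digraph, so by \cite{vod} or \cite{kazda} it has a majority polymorphism. Theorems \ref{main} and \ref{approx} apply.
\end{proof}

\end{document}
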